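\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Preference Aggregation under Closed Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A planner estimates the preferences of finitely many agents from binary choices, and aggregates the estimates into a continuous weak order. For the result to converge whenever the estimates do, her rule must be continuous in the topology of closed convergence. I prove that every such rule that satisfies the weak Pareto principle is a dictatorship, provided that its domain contains all continuous, locally strict preferences. No independence axiom is assumed. The alternatives may form any locally compact convex subset of a separable Hilbert space, which covers consumption bundles, lotteries and Anscombe--Aumann acts. The conclusion is reversed if the Pareto principle is replaced by unanimity and there are three or more goods: for $d\geq 3$, the space of all continuous preferences on $\R^d_+$ is homeomorphic to $\ell^2$, and so admits continuous, anonymous and unanimous rules.
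\end{abstract}
\maketitle

\section{Introduction}

A planner has to rank the alternatives in a set $X$ on behalf of $n$ agents whose preferences she does not know. She asks each agent to choose from finitely many pairs, fits a preference to his answers, and applies an aggregation rule to the fitted preferences. Chambers, Echenique and Lambert \cite{CEL18,CEL21} give conditions under which the fitted preferences converge to the true ones. One of their reasons for wanting such estimates is to support welfare statements. For which rules does the estimated \emph{social} preference converge as well?

The rule has to be continuous in the topology of closed convergence, since that is the sense in which the estimates converge. This looks like a mild demand. Arrow's independence axiom makes the social ranking of a pair depend on the individual rankings of that pair alone. Continuity lets it depend on everything. Moreover, one can assign to each preference a utility function that varies continuously with it, and then add up the agents' utilities.

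Adding utilities does not work, however. Suppose that $x$ is locally best for every agent, that $y$ is locally worst for every agent, and that the agents disagree about $x$ and $y$. As long as society prefers $y$ to $x$, it prefers everything near $y$ to everything near $x$. At the moment when $x$ catches up with $y$, the social relation acquires a pair that is far from all the pairs it contained before, and so it jumps. A continuous Paretian rule can therefore never let the balance between such alternatives tip.

The first result of this paper is that only dictatorships avoid the problem. Let $X$ be a locally compact convex subset of a separable Hilbert space, and let the domain include all continuous, locally strict preferences. If a rule is continuous, produces continuous weak orders, and respects unanimous strict preference, then it always returns the preference of one fixed agent (Theorem~\ref{thm:dictator}). This is Arrow's conclusion with continuity in place of independence. It follows that, on the locally strict domain, dictatorships are the only Paretian rules that inherit the finite-data guarantee available for individuals (Corollary~\ref{cor:data}). The richness of the domain matters: locally nonsatiated preferences admit a continuous, anonymous and Paretian rule (Proposition~\ref{prop:lns}).

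The second result concerns the axioms of Chichilnisky \cite{Chi80}: continuity, anonymity and unanimity. Whether they are compatible depends on the topology of the space of preferences, and I determine that topology when there are at least three goods. For $X=\R^d_+$ with $d\geq3$, the space of all continuous preferences is homeomorphic to the Hilbert space $\ell^2$ (Theorem~\ref{thm:hilbert}). Hence preferences can be averaged, and Chichilnisky's axioms are compatible on the unrestricted domain. By the first result, every rule that satisfies them violates the Pareto principle.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:results} states the main results and Section~\ref{sec:discussion} discusses their scope. Section~\ref{sec:general} contains two more general theorems on which they rest. All proofs are in the appendices.

\subsection*{Literature Review}
Arrow \cite{Arrow} derived dictatorship from the Pareto principle and independence. Chichilnisky \cite{Chi80} replaced independence by continuity. She described smooth nonsatiated preferences by their normalized gradients, and showed that no rule is continuous, anonymous and unanimous. Chichilnisky and Heal \cite{CH} and Weinberger \cite{Wei} traced the obstruction to a failure of contractibility. The closest precedent for Theorem~\ref{thm:dictator} is \cite{Chi82}, where continuous Paretian rules that satisfy a positive association condition are shown to be \emph{homotopic} to dictatorships. Theorem~\ref{thm:dictator} gives an actual dictator, and it holds even where the space of preferences is contractible. Topological methods for finitely many alternatives are developed in \cite{Bar} and, recently, \cite{Fang}.

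Closed convergence was brought to preferences by Kannai \cite{Kan} and Hildenbrand \cite{Hil}. Le Breton and Uriarte \cite{LBU} proposed it for social choice. They, and Allen \cite{All}, obtained possibility results on subspaces of preferences; see the survey \cite{Lau}. To my knowledge, neither the Paretian problem nor Chichilnisky's problem had been settled on the full space. Theorem~\ref{thm:hilbert} resembles the Curtis--Schori theorem on spaces of closed sets \cite{CS}, but transitive relations are closed neither under unions nor under limits \cite{Gro}, so a different construction is needed.

Two ideas come from \cite{CEL18}. Its Section 9.2 exhibits a limiting preference in which a local maximum ties with a local minimum. I approach such a tie from the other side, where convergence fails. Its Proposition 1 uses rapidly oscillating utilities, as do both of my main proofs. The connection between local strictness and continuity of the map from utilities to preferences is due to Border and Segal \cite{BS}. The operation that removes shallow maxima in Appendix~\ref{app:extension} is a tilted form of the grayscale reconstruction used in image analysis \cite{Vin}.

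\section{Model}\label{sec:model}

\subsection{Basic definitions and notational conventions}
Throughout, $X$ is a locally compact convex subset of a separable Hilbert space, with more than one point. Examples are an interval, the consumption space $\R^d_+$, and the lotteries over finitely many prizes. The space $\Delta([a,b])^\Omega$ of Anscombe--Aumann acts with finitely many states is another, since suitably scaled moments embed it affinely as a compact subset of $\ell^2$. The space $C(X)$ of continuous real functions has the topology of uniform convergence on compact sets.

A \emph{preference} is a complete and transitive relation $\succeq$ that is closed in $X\times X$. It is \emph{locally strict} if every neighborhood of a pair with $x\succeq y$ contains a pair with $x'\succ y'$. Write $\cP$ for the set of preferences and $\cL$ for the locally strict ones. The preference represented by $u\in C(X)$ is $\Phi(u)$, and $u$ is called locally strict if $\Phi(u)$ is. A \emph{peak} of $u$ is a weak local maximum, and a \emph{pit} is a weak local minimum.

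Closed relations $\succeq^k$ converge to $\succeq$ in the topology of \emph{closed convergence} if two conditions hold.
\begin{itemize}
\item[(C1)] If $x_k\succeq^k y_k$ along a subsequence and $(x_k,y_k)\to(x,y)$, then $x\succeq y$.
\item[(C2)] If $x\succeq y$, there are $(x_k,y_k)\to(x,y)$ with $x_k\succeq^k y_k$ for all large $k$.
\end{itemize}
The closed relations form a compact metrizable space \cite{Hil74}. I also use the theorem of Mas-Colell \cite{MC} and Levin \cite{Lev}: there is a continuous $U:\cP\times X\to[0,1]$ such that $U(\succeq,\cdot)$ represents $\succeq$ for every $\succeq\,\in\cP$.

\subsection{The model}
There are $n\geq2$ agents, with preferences in a domain $\cD\subseteq\cP$. A \emph{rule} on $\cD$ is a map $f:\cD^n\to\cP$ from profiles $p=(\succeq_1,\dots,\succeq_n)$ to social preferences. The rule is
\begin{itemize}
\item \emph{Paretian} if $f(p)$ ranks $x$ strictly above $y$ whenever $x\succ_i y$ for all $i$;
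\item \emph{unanimous} if $f(\succeq,\dots,\succeq)=\,\succeq$;
\item \emph{anonymous} if it is invariant under permutations of the agents;
\item \emph{dictatorial} if there is $i$ such that $f(p)=\,\succeq_i$ for every $p$.
\end{itemize}

Data are collected as in \cite{CEL18}. A \emph{sequence of experiments} enumerates all pairs from a countable dense subset of $X$. Each agent picks a weakly preferred alternative from each pair. A preference \emph{rationalizes} his first $k$ choices if it makes each of them weakly optimal. Suppose that the true preference and its rationalizations lie in a compact set $\mathcal K\subseteq\cL$. Then the rationalizations converge to the true preference \cite[Corollary 1]{CEL21}.

Call a rule on $\cL$ \emph{recoverable} if it inherits this guarantee. That is, for every compact $\mathcal K\subseteq\cL$, every $p\in\mathcal K^n$ and every sequence of experiments, $f(p^k)\to f(p)$ whenever $p^k\in\mathcal K^n$ rationalizes the agents' first $k$ choices.

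\section{Results}\label{sec:results}

\subsection{Motivation}\label{sec:motivation}
Let $X=[0,3]$. Two agents have utilities that are linear between consecutive integers, with values
\[
(t,-5,5,0)\quad\text{and}\quad(-2,-5,5,0)
\]
at $0,1,2,3$, where $t\in[1,3]$. Both preferences are locally strict and vary continuously with $t$. The sum of the utilities has values $(t-2,-10,10,0)$. For $t<2$, it ranks every point of $[2,3]$ strictly above every point of $[0,1]$. For $t=2$, it ranks $0$ and $3$ as indifferent. So (C2) fails as $t$ increases to $2$.

\subsection{Paretian rules}
No other way of weighing the agents against each other does better.

\begin{theorem}\label{thm:dictator}
Let $\cL\subseteq\cD\subseteq\cP$. A rule on $\cD$ is continuous and Paretian if and only if it is dictatorial.
\end{theorem}

\begin{corollary}\label{cor:data}
A Paretian rule on $\cL$ is recoverable if and only if it is dictatorial.
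\end{corollary}

The example uses both peaks and pits. A preference is \emph{locally nonsatiated} if its utility has no peak.

\begin{proposition}\label{prop:lns}
On the domain of locally nonsatiated preferences, the rule $f(p)=\Phi(\max_i U(\succeq_i,\cdot))$ is continuous, Paretian, unanimous and anonymous. Its values are locally nonsatiated.
\end{proposition}

\subsection{Unanimous rules}
The impossibility in Theorem~\ref{thm:dictator} is not caused by a hole in the space of preferences.

\begin{theorem}\label{thm:hilbert}
Let $X=\R^d_+$ with $d\geq3$. Then $\cP$ and $\cL$ are both homeomorphic to $\ell^2$.
\end{theorem}

If $\Psi$ is such a homeomorphism, then $\Psi^{-1}(\frac1n\sum_i\Psi(\succeq_i))$ is a rule. This gives the following.

\begin{corollary}
Let $X=\R^d_+$ with $d\geq3$. For every $n\geq2$, there are continuous, anonymous and unanimous rules on $\cP$ and on $\cL$. None of them is Paretian.
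\end{corollary}

\section{Discussion}\label{sec:discussion}

\subsection{The two halves of closed convergence}
Theorem~\ref{thm:dictator} needs (C2). The rule $\Phi(\sum_iU(\succeq_i,\cdot))$ is anonymous and Paretian, and its values satisfy (C1) along every convergent sequence of profiles. A planner who only wants true strict social rankings to be eventually respected can use it.

But (C1) implies (C2) when the limit is locally strict (Lemma~\ref{lem:basic}). So the theorem also has this reading: a nondictatorial Paretian rule on $\cL$ that satisfies (C1) must sometimes produce a social preference outside $\cL$. Society then lacks the property that was used to recover the preferences of its members.

\subsection{On transitivity and on the set of alternatives}
Social transitivity cannot be dropped. The union of the agents' relations depends continuously on the profile. It is complete, anonymous and Paretian, and its strict part is transitive. Some assumption on $X$ is needed too: on a finite set every rule is continuous, including the Borda count.

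\subsection{On the number of goods}
Theorem~\ref{thm:dictator} holds in every dimension. The proof of Theorem~\ref{thm:hilbert} threads two disjoint connected grids through $\R^d_+$, which requires $d\geq3$. It also uses the unboundedness of $\R^d_+$. I do not determine the topology of $\cP$ for one or two goods, or for compact $X$.

\section{General Results}\label{sec:general}

\subsection{Local continuity}
The main step toward Theorem~\ref{thm:dictator} is local.

\begin{theorem}\label{thm:local}
Let $\cL\subseteq\cD\subseteq\cP$, let $O$ be open in $\cD^n$, and let $f:O\to\cP$ be continuous and Paretian. Then $f(p)\in\{\succeq_1,\dots,\succeq_n\}$ for every $p\in O$.
\end{theorem}

Suppose, then, that a Paretian rule on $\cD$ strikes a compromise at some profile, meaning that it returns a preference that no agent holds. The rule has discontinuities in every neighborhood of that profile, even if the profile itself is monotone.

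\subsection{Extending families of preferences}
The main step toward Theorem~\ref{thm:hilbert} is an analogue of Tietze's theorem.

\begin{theorem}\label{thm:extension}
Let $X=\R^d_+$ with $d\geq3$, and let $Z_0$ be a nonempty closed subset of a metric space $Z$. Every continuous map $\varphi:Z_0\to\cP$ has a continuous extension to $Z$ whose values outside $Z_0$ lie in $\cL$.
\end{theorem}

Interpolating utilities is not enough, for the reason seen in Section~\ref{sec:motivation}. The proof modifies the interpolated utility so that only its deep peaks and pits survive, and shows that those never tie.

\begin{thebibliography}{99}
\bibitem{All} B. Allen, A remark on a social choice problem, \emph{Soc. Choice Welf.} 13 (1996).
\bibitem{Arrow} K. Arrow, \emph{Social Choice and Individual Values}, 2nd ed., Wiley, 1963.
\bibitem{Bar} Y. Baryshnikov, Unifying impossibility theorems: a topological approach, \emph{Adv. Appl. Math.} 14 (1993).
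\bibitem{BS} K. Border and U. Segal, Dynamic consistency implies approximately expected utility preferences, \emph{J. Econ. Theory} 63 (1994).
\bibitem{CEL18} C. Chambers, F. Echenique and N. Lambert, Preference identification, arXiv preprint, 2018.
\bibitem{CEL21} C. Chambers, F. Echenique and N. Lambert, Recovering preferences from finite data, \emph{Econometrica} 89 (2021).
\bibitem{Chi80} G. Chichilnisky, Social choice and the topology of spaces of preferences, \emph{Adv. Math.} 37 (1980).
\bibitem{Chi82} G. Chichilnisky, The topological equivalence of the Pareto condition and the existence of a dictator, \emph{J. Math. Econ.} 9 (1982).
\bibitem{CH} G. Chichilnisky and G. Heal, Necessary and sufficient conditions for a resolution of the social choice paradox, \emph{J. Econ. Theory} 31 (1983).
\bibitem{CS} D. Curtis and R. Schori, Hyperspaces of Peano continua are Hilbert cubes, \emph{Fund. Math.} 101 (1978).
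\bibitem{Dug} J. Dugundji, An extension of Tietze's theorem, \emph{Pacific J. Math.} 1 (1951).
\bibitem{Fang} S. Fang, A topological condition for aggregation on weak preference domains, arXiv:2609.35866, 2026.
\bibitem{Gro} B. Grodal, A note on the space of preference relations, \emph{J. Math. Econ.} 1 (1974).
\bibitem{Hil} W. Hildenbrand, On economies with many agents, \emph{J. Econ. Theory} 2 (1970).
\bibitem{Hil74} W. Hildenbrand, \emph{Core and Equilibria of a Large Economy}, Princeton University Press, 1974.
\bibitem{Kan} Y. Kannai, Continuity properties of the core of a market, \emph{Econometrica} 38 (1970).
\bibitem{Lau} L. Lauwers, Topological social choice, \emph{Math. Soc. Sci.} 40 (2000).
\bibitem{LBU} M. Le Breton and J. R. Uriarte, On the robustness of the impossibility result in the topological approach to social choice, \emph{Soc. Choice Welf.} 7 (1990).
\bibitem{Lev} V. Levin, A continuous utility theorem for closed preorders on a $\sigma$-compact metrizable space, \emph{Soviet Math. Dokl.} 28 (1983).
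\bibitem{MC} A. Mas-Colell, On the continuous representation of preorders, \emph{Int. Econ. Rev.} 18 (1977).
\bibitem{Tor} H. Toru\'nczyk, Characterizing Hilbert space topology, \emph{Fund. Math.} 111 (1981); correction, \emph{Fund. Math.} 125 (1985).
\bibitem{Vin} L. Vincent, Morphological grayscale reconstruction in image analysis, \emph{IEEE Trans. Image Process.} 2 (1993).
\bibitem{Wei} S. Weinberger, On the topological social choice model, \emph{J. Econ. Theory} 115 (2004).
\end{thebibliography}

\appendix

\section{About Local Strictness}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item A function $u\in C(X)$ is locally strict if and only if no peak has the same value as a pit.
\item If preferences $\succeq^k$ satisfy \textup{(C1)} with respect to $\succeq\,\in\cL$, they converge to it. In particular, $\Phi$ is continuous at every locally strict $u$.
\item The locally strict functions are residual in $C(X)$. For each $u\in C(X)$, there are continuous linear functionals $b$ of arbitrarily small norm with $u+b$ locally strict.
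\end{enumerate}
\end{lemma}

\begin{proof}
(1) Local strictness fails at $(x,y)$ exactly when $u(x)\geq u(y)$ and $u(x')\leq u(y')$ for all $(x',y')$ near $(x,y)$. This says that $x$ is a peak, $y$ is a pit, and $u(x)=u(y)$.

(2) If $x\succ y$, then (C1) and completeness give $x\succ^k y$ for large $k$. The pairs for which the conclusion of (C2) holds form a closed set, and the strict pairs are dense in $\succeq$.

(3) Fix a countable family of compact balls in $X$ whose interiors form a base. If a peak and a pit tie, we may take them distinct, because a function is locally constant at a point that is both. Then $\max_Au=\min_Bu$ for two disjoint balls $A,B$ of the family. Some linear functional strictly separates $A$ from $B$, and adding any nonzero multiple of it destroys the equality. So the equality defines a closed nowhere dense set, both in $C(X)$ and among the functions $u+b$. Baire's theorem gives both claims.
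\end{proof}

Call $u$ \emph{piecewise affine} if $X$ is a finite union of relatively closed convex sets on each of which $u$ agrees with a continuous affine function on the ambient space. These functions are Lipschitz. They form a vector lattice, which is dense in $C(X)$ by the Stone--Weierstrass theorem. A peak maximizes $u$ on each piece that contains it, and a pit minimizes it. Hence the set of values at peaks and pits, the \emph{critical values}, is finite.

\section{Proof of Theorem~\ref{thm:local}}

In Lemmas~\ref{lem:plant} and~\ref{lem:path}, $u_1,\dots,u_n$ are piecewise affine and locally strict, $C_i$ is the set of critical values of $u_i$, the profile $(\Phi(u_i))_i$ lies in $O$, and $\succeq$ is its image under $f$.

\begin{lemma}\label{lem:plant}
Let $A,B\subseteq X$ be compact and connected. Suppose that $u_i(A)$, $u_i(B)$ and $C_i$ are pairwise disjoint for each $i$. Then $A\times B$ cannot contain both a pair with $x\succ y$ and a pair with $y'\succ x'$.
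\end{lemma}

\begin{proof}
Let $\Lambda>0$ be a common Lipschitz constant. For $(a,b)\in A\times B$ and $\delta\geq0$, set
\[
v_i(z)=u_i(z)+(\delta-2\Lambda\|z-a\|)^+-(\delta-2\Lambda\|z-b\|)^+,\qquad r=\frac{\delta}{2\Lambda}.
\]
Take $\delta>0$ so small that $u_i(A)$, $u_i(B)$ and $C_i$ are more than $4\delta$ apart. The closed $r$-balls around $a$ and $b$ are then disjoint. In the first ball, $v_i$ increases strictly along every segment toward $a$. So $a$ is the only peak there, and any pit there has a lower value. The symmetric statement holds at $b$. Peaks and pits outside the two balls are those of $u_i$. Values in the two balls are within $2\delta$ of $u_i(A)$ and $u_i(B)$ respectively. By Lemma~\ref{lem:basic}, $v_i$ is locally strict, and the profile $p(a,b,\delta)=(\Phi(v_i))_i$ is continuous in $(a,b,\delta)$, including at $\delta=0$.

Suppose that both pairs exist. Fix $\delta>0$ so small that all these profiles lie in $O$, that $f(p(x,y,\delta))$ ranks $x$ strictly above $y$, and that $f(p(x',y',\delta))$ ranks $y'$ strictly above $x'$. Let $S$ be the set of $(a,b)$ such that $f(p(a,b,\delta))$ ranks $a$ weakly above $b$. It is closed by (C1).

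Its complement is closed too. Let $(a_k,b_k)\notin S$ converge to $(a,b)$. By the Pareto principle and transitivity, $f(p(a_k,b_k,\delta))$ ranks every point within $r$ of $b_k$ strictly above every point within $r$ of $a_k$. These relations eventually miss a fixed neighborhood of $(a,b)$, so $(a,b)\notin S$ by (C2). Since $(x,y)\in S$ and $(x',y')\notin S$, this contradicts the connectedness of $A\times B$.
\end{proof}

A \emph{zigzag} for $(u_i)$ is an injective path $\gamma:[s_0,s_m]\to X$ with nodes $s_0<\dots<s_m$, where $m\geq4$, that has the following properties. On each \emph{piece} $[s_{j-1},s_j]$, the path is affine and $u_i\circ\gamma$ is affine with slope $\sigma_{ij}$. Moreover:
\begin{itemize}
\item[(Z1)] $u_i(\gamma(s_j))>u_i(\gamma(s_{j'}))$ for all $i$, whenever $j$ is even, $j'$ is odd and $|j-j'|\leq3$;
\item[(Z2)] $\sigma_{ij}\sigma_{i'j'}\sigma_{i''j''}\neq\sigma_{ij'}\sigma_{i'j''}\sigma_{i''j}$ whenever $j,j',j''$ are distinct and $i,i',i''$ are not all equal.
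\end{itemize}

\begin{lemma}\label{lem:path}
For every zigzag there is an agent $i^*$ such that, for $s,t\in[s_1,s_{m-1}]$, $u_{i^*}(\gamma(s))>u_{i^*}(\gamma(t))$ implies $\gamma(s)\succeq\gamma(t)$.
\end{lemma}

\begin{proof}
Let $w$ be a continuous utility for $\succeq$, and regard all utilities as functions of the parameter of $\gamma$. By (Z1), all the $u_i$ move strictly in the same direction on each piece. By the Pareto principle, so does $w$. Thus $w$ maps the interior of piece $j$ onto an open interval $J_j$, with continuous inverse $t_j$. Among four consecutive nodes, (Z1) puts both even nodes socially above both odd ones. Hence
\begin{equation}\label{eq:overlap}
J_{j-1}\cap J_j\cap J_{j+1}\neq\varnothing\quad\text{and}\quad J_j\subseteq J_{j-1}\cup J_{j+1}\qquad(1<j<m).
\end{equation}
Say that agent $i$ \emph{links} pieces $j$ and $j'$ at a level $c\in J_j\cap J_{j'}$ if $u_i(t_j(c))=u_i(t_{j'}(c))$. Two facts hold outside a finite set of levels.

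First, any two pieces at level $c$ are linked by some agent. To see this, exclude the finitely many levels at which some $u_i(t_j(c))$ lies in $C_i$. If no agent linked the two pieces, short segments around the two points would satisfy the hypothesis of Lemma~\ref{lem:plant}. They would violate its conclusion, since $w$ is strictly monotone on each.

Second, if $i$ links $j,j'$, and $i'$ links $j',j''$, and $i''$ links $j'',j$, for three distinct pieces, then $i=i'=i''$. Otherwise $(t_j,t_{j'},t_{j''})$ solves a linear system whose determinant is nonzero by (Z2). Each such system accounts for at most one level.

Now agent $i$ links adjacent pieces $j,j+1$ at $c$ exactly when
\[
\frac{t_{j+1}(c)-s_j}{t_j(c)-s_j}=\frac{\sigma_{ij}}{\sigma_{i,j+1}}.
\]
The left side is continuous on the interval $J_j\cap J_{j+1}$. By the first fact it takes finitely many values, so it is constant. Thus one agent links $j,j+1$ at all their common levels. By \eqref{eq:overlap} and the second fact, this is the same agent $i^*$ for every $j$.

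Let $1<j<m$, let $j'\neq j$, and let $c\in J_j\cap J_{j'}$ be a level that was not excluded. By \eqref{eq:overlap}, a piece adjacent to $j$ also reaches level $c$. Either that piece is $j'$ or the second fact applies. In both cases $i^*$ links $j,j'$ at $c$. By continuity, the strictly increasing functions $u_{i^*}\circ t_j$, $1<j<m$, agree wherever their domains overlap. They define one strictly increasing function on the interval $\bigcup_{1<j<m}J_j$. So $u_{i^*}$ and $w$ order the interior points of these pieces in the same way. The claim for nodes follows by continuity.
\end{proof}

\begin{lemma}\label{lem:approx}
For every $p\in\cP^n$ there are locally strict, piecewise affine profiles $(u_i^k)$ with zigzags $\gamma^k$, such that $\Phi(u^k_i)\to\,\succeq_i$. Moreover, if $x\succeq_iy$, there are images $x_k\to x$ and $y_k\to y$ of interior nodes of $\gamma^k$ with $u^k_i(x_k)>u^k_i(y_k)$ for large $k$.
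\end{lemma}

\begin{proof}
Write $U_i=U(\succeq_i,\cdot)$. Fix a compact $K\subseteq X$, a number $\ep>0$, and a continuous linear functional $\ell$ that is nonconstant on $X$. Its level sets are nowhere dense in $X$. So there is a finite set $F$ of at least two points, on which $\ell$ is injective, such that each $x\in K$ has some $x'\in F$ with $\|x-x'\|<\ep$ and $|U_i(x)-U_i(x')|<\ep$ for all $i$.

Join the points of $F$ by segments in order of increasing $\ell$, and parametrize the path so that $\ell(\gamma(s))=s$. Choose nodes, including the points of $F$, so that $m\geq4$ and so that $\gamma$ and each $U_i\circ\gamma$ vary by less than $\ep$ over any three consecutive pieces. Let $q_i$ be affine on each piece, with
\[
|q_i(s_j)-U_i(\gamma(s_j))-(-1)^j5\ep|<\ep .
\]
This gives (Z1). A small perturbation of the node values gives (Z2), since each inequality there compares two different monomials in the slopes.

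Take a piecewise affine $a_i$ within $\ep$ of $U_i$ on $K$ and on the path. Extend $z_i=q_i-a_i\circ\gamma$ to $\R$ by constants. Then $u_i=a_i+z_i\circ\ell$ is piecewise affine, $u_i\circ\gamma=q_i$, and $|u_i-U_i|<10\ep$ on $K$. Add a small linear functional to make $u_i$ locally strict. This preserves all the strict inequalities, and affineness on the pieces.

If $x\succeq_iy$ with $x,y\in K$, there is an even interior node within $2\ep$ of $x$ where $u_i>U_i(x)+2\ep$. There is an odd interior node within $2\ep$ of $y$ where $u_i<U_i(y)-2\ep$. Let $\ep\to0$ and let $K$ increase through compact sets whose interiors cover $X$. The last two inequalities give the second claim and (C2). Locally uniform convergence gives (C1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $p\in O$. The profiles of Lemma~\ref{lem:approx} eventually lie in $O$. Along a subsequence, Lemma~\ref{lem:path} assigns them the same agent $i^*$. If $x\succeq_{i^*}y$, then $x_k$ is socially weakly preferred to $y_k$ at the $k$th profile. By (C1),
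\begin{equation}\label{eq:weak}
\succeq_{i^*}\;\subseteq\;f(p).
\end{equation}

Call a profile \emph{rich} if it is locally strict and every nonempty open subset of $X$ contains a pair that all agents rank strictly in the same way. For one open set, this last condition is open in $C(X)^n$. It is also dense: take two very close points and add to every utility a small bump that vanishes at one of them. By Lemma~\ref{lem:basic} and Baire's theorem, rich profiles are dense in $\cL^n$. By Lemma~\ref{lem:approx}, they are dense in $\cP^n$.

At a rich profile in $O$, \eqref{eq:weak} is an equality. Otherwise there are $x,y$ with $y\succ_{i^*}x$ and with $x$ socially at least as good as $y$. By \eqref{eq:weak}, society is then indifferent throughout the nonempty open set $\{z:y\succ_{i^*}z\succ_{i^*}x\}$, against the Pareto principle. So $f(p)\in\{\succeq_1,\dots,\succeq_n\}$ on a dense subset of $O$, and by continuity on all of $O$.
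\end{proof}

\section{Proofs of Theorem~\ref{thm:dictator}, Corollary~\ref{cor:data} and Proposition~\ref{prop:lns}}

\begin{lemma}\label{lem:connected}
All locally strict preferences with piecewise affine utilities lie in one path component of $\cL$.
\end{lemma}

\begin{proof}
Fix $y_*\in X$. Let $u$ be the arctangent of such a utility, so that $u$ is bounded and has finitely many critical values. Let $\kappa>0$ be smaller than every gap between them. For a number $b$ and a nonempty, closed, nowhere dense $K\subseteq X$, put
\[
L=b+\kappa\frac{\dist(\cdot,K)}{1+\dist(\cdot,K)},\qquad v=\min(u,L).
\]
By convexity of $X$, the pits of $L$ lie in $K$. So a pit of $v$ is either a pit of $u$ with the same value, or a point of $K$ where $v=b\leq u$. A peak of $v$ with value at most $b$ is a peak of $u$ with the same value, because $L>b$ on a dense set. Therefore a peak and a pit of $v$ can tie in only two cases:
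\begin{itemize}
\item[(i)] $b$ is a peak value of $u$, and $u\geq b$ somewhere on $K$;
\item[(ii)] $u$ has a pit outside $K$ with value in $(b,b+\kappa)$.
\end{itemize}
Both require $b$ to lie in one of the disjoint windows $[c-\kappa,c]$, where $c$ is a critical value.

Lower $b$ from above $\sup u$ to below $\inf u-\kappa$. While crossing the window of a pit value $c$, use $K=\{u=c\}$, which is nowhere dense by local strictness. While crossing the window of a peak value $c$, use $K=\{y\}$ with $u(y)<c$. Neither (i) nor (ii) occurs.

Outside the windows we can change $K$ as follows. For $s\in[0,\infty]$, let $K_s$ be the closure of the radial projection of $K$ into the ball of radius $s$ around $y_*$. It lies in the union of $K$ and a sphere, so it is nowhere dense. The function $\dist(\cdot,K_s)$ varies continuously in $C(X)$, with $K_\infty=K$ and $K_0=\{y_*\}$. Any two choices of $K$ are thus joined through $\{y_*\}$. By Lemma~\ref{lem:basic}, we obtain a path in $\cL$ from $\Phi(u)$ to $\Phi(\|\cdot-y_*\|)$.
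\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dictator}]
Dictatorships are continuous and Paretian. Conversely, let $f$ have these properties. Let $\mathcal C$ be the component in Lemma~\ref{lem:connected}, and let $G$ be the set of profiles in $\mathcal C^n$ with distinct entries. Since $\mathcal C$ is dense in $\cP$ and has no isolated points, $G$ is dense in $\cP^n$. By Theorem~\ref{thm:local}, the sets $\{p\in G:f(p)=\,\succeq_i\}$ partition $G$, and they are closed in $G$. It suffices to show that $G$ is connected.

Take $\ell$ as in Lemma~\ref{lem:approx}. Let $a$ range over a nondegenerate compact interval in the interior of $\ell(X)$, and let $\theta\in[1,2]$. The utilities $\max\{a-\ell,\theta(\ell-a)\}$ represent distinct members of $\mathcal C$, which form a square $E$. Any two ordered $n$-tuples of distinct points of a square are joined by a path of such tuples.

If a profile in $G$ has an entry outside $E$, take a path in $\mathcal C$ from that entry to its first point in $E$. Move the entries already in $E$ so that this point is vacant. Then move the last entry that the path meets along the rest of the path. Repeating this brings all entries into $E$ without leaving $G$.
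\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
Dictatorships are recoverable by \cite[Corollary 1]{CEL21}. If $f$ is Paretian and not dictatorial, Theorem~\ref{thm:dictator} gives $q^m\to p$ in $\cL^n$ with $f(q^m)$ outside a fixed neighborhood of $f(p)$. The entries of these profiles and of $p$ form a compact set $\mathcal K$. Indifference classes of locally strict preferences are nowhere dense. We can therefore choose inductively a countable dense set on which no agent in $p$ is indifferent between two points. By (C1), $q^m$ rationalizes the first $k$ choices from this set once $m$ is large enough. Taking such a $q^m$ as $p^k$ shows that $f$ is not recoverable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lns}]
A peak of $\max_iU(\succeq_i,\cdot)$ would be a peak for any agent who attains the maximum there. So there is none, and continuity follows from Lemma~\ref{lem:basic}. The other properties are immediate.
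\end{proof}

\section{Proof of Theorem~\ref{thm:extension}}\label{app:extension}

From now on $X=\R^d_+$ with $d\geq3$, and $|x|$ is the maximum norm. Let $C_1$ be the set of continuous functions from $X$ to $[0,1]$.

A nonempty compact $K\subseteq X$ is an \emph{$\eta$-hill} of $u$ if $u\leq\max_Ku-\eta$ on its boundary in $X$. It is an \emph{$\eta$-basin} if it is an $\eta$-hill of $-u$. The boundary is never empty, so a member of $C_1$ has neither when $\eta>1$. Call $u$ \emph{$(\eta,\alpha,\rho)$-safe} if there are no $\eta$-hill $K$ and $\eta$-basin $K'$ inside $\{|x|\leq\rho+1\}$ with
\[
\alpha\leq\min_{K'}u-\max_Ku\leq2\alpha .
\]

\begin{lemma}\label{lem:engine}
There is a continuous map $(u,\eta,\alpha,\rho,M)\mapsto v$ from $C_1\times(0,\infty)^3\times[1,\infty)$ to $C(X)$ with the following properties.
\begin{itemize}
\item[(a)] $|v-u|\leq2\alpha+2\eta$ on $\{|x|\leq\rho\}$.
\item[(b)] If $|x|\leq\rho$, there are $x^+,x^-$ within $\alpha$ of $x$ with $v(x^+)\geq u(x)+\alpha/2$ and $v(x^-)\leq u(x)-\alpha/2$.
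\item[(c)] If $u$ is $(\eta,\alpha,\rho)$-safe, then $v$ is locally strict.
\item[(d)] Along a sequence in which $M\to\infty$, $\alpha$ and $\eta$ are bounded, and $\rho$ stays in a compact subset of $(0,\infty)$, no subsequence of $\Phi(v)$ converges in $\cP$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: floors and ceilings.} Write $s=|x|-\rho$ and $\chi_j=\min\{1,(s-j)^+\}$. Put $A=\alpha+2$ and $T=4(\alpha+\eta+2)$, and define
\begin{gather*}
w=(1-\chi_1)u+T\chi_2,\qquad a=\alpha+2\chi_1,\\
f^\pm=\pm w+a,\qquad F^\pm=f^\pm+2\eta+4(\chi_0-\chi_2).
\end{gather*}
For $s\leq1$ we have $f^\pm=\pm u+\alpha$. For $1\leq s\leq2$ we have $f^\pm\leq A$ and $F^\pm\geq A+1$. For $s\geq2$ we have $f^\pm=A\pm T\chi_2$.

Let $\omega=\min\{\alpha,\eta,1\}/(10d)$, and define $h>0$ by
\[
\sup_{|x-y|\leq h}|w(x)-w(y)|+(10+M)h=\omega .
\]
The function $w$ is uniformly continuous, and depends continuously on the parameters in the uniform norm. So the left side is jointly continuous and strictly increasing in $h$, and $h$ is continuous in the parameters. Each of $f^\pm,F^\pm$ varies by at most $\omega$ over distance $h$. Finally, put $N=((\rho+4)/h+1)^d$ and $\kappa=\omega/N$.

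\emph{Step 2: removing shallow maxima.} Use the lattice $h\Z_+^d$ for the sign $+$ and the lattice $h(\Z_++\frac12)^d$ for the sign $-$. Two lattice points are neighbors if they differ by $h$ in one coordinate. Omitting the sign, define
\[
g(z)=\sup\ \min\Big\{f(z_m)-m\kappa,\ \min_{0\leq j<m}\big(F(z_j)-j\kappa\big)\Big\},
\]
where the supremum is over lattice paths $z=z_0,\dots,z_m$ with $m\geq0$. Since $f$ is bounded, only finitely many paths matter, locally uniformly in the parameters. So the value of $g$ at each lattice index is continuous in the parameters. We have
\[
g(z)=\max\Big\{f(z),\ \min\big\{F(z),\ \max_{z'}g(z')-\kappa\big\}\Big\},
\]
where $z'$ ranges over the neighbors of $z$. Hence $f\leq g\leq F$, and $|g(z)-g(z')|\leq\omega$ for neighbors. Call $z$ a \emph{summit} if no neighbor has $g(z')\geq g(z)+\kappa$. At a summit, $g=f$.

Summits have the following property.
\begin{itemize}
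\item[$(*)$] No continuous path in $\{s\leq3\}$ starts at a summit $z$, keeps $F\geq f(z)+3\omega$, and ends at a point where $f\geq f(z)+3\omega$.
\end{itemize}
Indeed, the cubes of side $h$ centered at the lattice points cover $X$. Following the cubes that such a path meets, and erasing loops, gives a lattice path from $z$ with fewer than $N$ steps. Along it $F\geq f(z)+2\omega$, and at its end $f\geq f(z)+2\omega$. Then $g(z_1)\geq f(z)+2\omega-N\kappa\geq g(z)+\kappa$, so $z$ is not a summit.

\emph{Step 3: the values at summits.} If $s(z)\geq3$, then $f^\pm(z)=A\pm T$. If $1\leq s(z)\leq3$, apply $(*)$ to the radial path that ends at $s=3$ for the sign $+$, and at $s=2$ for the sign $-$. This puts $f^+(z)$ within $3\omega$ of $A+T$, and $f^-(z)$ within $3\omega$ of $A$.

Now let $s(z)<1$, with the sign $+$. Let $W$ be the component of $\{u>u(z)-\eta\}$ that contains $z$. Suppose that $W$ has a point where $u\geq u(z)+3\omega$ or $s\geq1$. Follow a path in $W$ from $z$ to the first such point. Along it $F\geq f(z)+\eta$. In the first case this contradicts $(*)$. In the second, continue radially to $s=2$, where $f=A\geq f(z)+1$, and $(*)$ is contradicted again. So the closure $K$ of $W$ is an $\eta$-hill in $\{|x|\leq\rho+1\}$, with
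\[
u(z)\leq\max_Ku\leq u(z)+3\omega .
\]
The same argument, applied to $-u$, associates to a summit $z'$ of sign $-$ with $s(z')<1$ an $\eta$-basin $K'$ in that ball, with $u(z')-3\omega\leq\min_{K'}u\leq u(z')$.

\emph{Step 4: the function $v$.} Use the coordinates $\xi=x/h$. Given a function on $\Z_+^d$, extend it multilinearly to each unit cube and subtract $\frac\kappa2\sum_i\{\xi_i\}(1-\{\xi_i\})$, where braces denote fractional parts. Let $G^+$ be the result for $g^+$. Let $\tilde G$ be the result for $g^-$ after shifting its lattice to $\Z^d_+$, and put
\[
G^-(\xi)=\tilde G\big((\xi_1-\tfrac12)^+,\dots,(\xi_d-\tfrac12)^+\big)-\kappa\sum_i(\tfrac12-\xi_i)^+ .
\]
Each $G^\pm$ agrees with $g^\pm$ on its lattice. It is strictly convex in each coordinate between consecutive lattice values. From a lattice point that is not a summit, it increases strictly along some edge. Also, $G^-$ is strictly increasing in $\xi_i$ on $[0,\frac12]$. Both functions are $2d\omega$-Lipschitz in $\xi$, so
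\begin{equation}\label{eq:G}
f^\pm-2d\omega\leq G^\pm\leq F^\pm+2d\omega,\qquad G^++G^-\geq\alpha .
\end{equation}
Let $\tau(\xi)$ be the second largest of the $d$ numbers $\dist(\xi_i,\Z)$, counted with multiplicity. Define
\[
\psi=1-2\tau,\qquad v=\psi\,G^+-(1-\psi)\,G^- .
\]
This is jointly continuous in $x$ and the parameters, as required.

\emph{Step 5: peaks and pits of $v$.} Suppose that $\psi(\xi)<1$. Move every noninteger coordinate toward a nearest integer, at unit speed, for a short time $t$. Then $\psi$ increases by $2t$, and by \eqref{eq:G} $v$ increases by at least $2t\alpha-2d\omega t>0$. So a peak has $\psi=1$, which means that at most one coordinate is not an integer. On this set of lattice edges, $v=G^+$. By Step 4, the peak is a summit $z$ of $g^+$, and its value is $f^+(z)$.

If $\psi(\xi)>0$, moving the coordinates toward half-integers lowers $v$ in the same way. So a pit has $\psi=0$, which means that at least two coordinates are half-integers. On this set, $v=-G^-$. A coordinate that is not a half-integer can be varied within the set so as to increase $G^-$. Hence the pit is a lattice point. The edges at that point also lie in the set, \emph{because $d-1\geq2$}. So the pit is a summit $z'$ of $g^-$, and its value is $-f^-(z')$.

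By Step 3, a peak value is within $3\omega$ of $T+A$, or equals $u(z)+\alpha\in[\alpha,1+\alpha]$ with $s(z)<1$. A pit value is within $3\omega$ of $-A$, or equals $T-A$, or equals $u(z')-\alpha\in[-\alpha,1-\alpha]$ with $s(z')<1$. Given the choice of $A$ and $T$, a tie must have the form $u(z')-u(z)=2\alpha$. The hill and basin of Step 3 then satisfy $\min_{K'}u-\max_Ku\in[2\alpha-6\omega,2\alpha]$. This proves (c).

\emph{Step 6: the remaining properties.} We have $-G^-\leq v\leq G^+$. So \eqref{eq:G} gives (a), and also
\begin{equation}\label{eq:far}
v\geq2\alpha+2\eta+6\quad\text{where }s\geq3 .
\end{equation}
Every $x$ is within $h$ of points $x^+,x^-$ of the two lattices, and
\begin{equation}\label{eq:osc}
v(x^+)\geq w(x)+a(x)-\omega,\qquad v(x^-)\leq w(x)-a(x)+\omega .
\end{equation}
This gives (b).

For (d), suppose that $\Phi(v)\to\,\succeq\,\in\cP$ and $\rho\to\rho_0>0$ along a subsequence. Note that $h\to0$. Write $x(s)=(\rho_0+s,0,\dots,0)$. By \eqref{eq:osc} and (C1), $0\succeq x(2)$. For the same reason, $x(s)\succeq x(s')$ whenever $s,s'\in[2,4]$ and $|s-s'|\leq1/\sup T$. Transitivity gives $0\succeq x(4)$. But by (a) and \eqref{eq:far}, the relations $\Phi(v)$ eventually miss a fixed neighborhood of $(0,x(4))$. This contradicts (C2).
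\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extension}]
Dugundji's theorem \cite{Dug} states that a continuous map from a closed subset of a metric space into a convex subset of a locally convex space extends continuously, with values in that convex set. So $z\mapsto U(\varphi(z),\cdot)$ extends to a continuous map $z\mapsto u_z$ from $Z$ to $C_1$. Metrize $C_1$ by
\[
D(u,u')=\inf\{\ep>0:|u-u'|\leq\ep\text{ on }\{|x|\leq1/\ep\}\},
\]
and set
\[
e(z)=\inf_{y\in Z_0}\big(\dist(z,y)+D(u_z,u_y)\big),\qquad\alpha(z)=5e(z).
\]
The function $e$ is continuous and vanishes exactly on $Z_0$.

Consider any sequence $z_k\notin Z_0$ that converges to some $z\in Z_0$, and write $e_k=e(z_k)$. Choosing points of $Z_0$ that attain the infimum within a factor of two, we get preferences $\succeq^k$ such that
\begin{equation}\label{eq:near}
\succeq^k\;\to\varphi(z),\qquad|U(\succeq^k,\cdot)-u_{z_k}|\leq2e_k\ \text{ on }\{|x|\leq1/(2e_k)\}.
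\end{equation}

For $y\notin Z_0$, let $\eta_0(y)\leq1$ be the infimum of the $\eta$ for which $u_y$ is $(\eta,\alpha(y),1/\eta)$-safe. Safety is preserved when $\eta$ rises or $\rho$ falls. I claim that $\eta_0(z_k)\to0$.

Otherwise, for a fixed $\eta$ and along a subsequence, $u_{z_k}$ has an $\eta$-hill $K_k$ and an $\eta$-basin $K'_k$ in a fixed ball, with gap between $5e_k$ and $10e_k$. By \eqref{eq:near}, $\succeq^k$ eventually ranks all of $K'_k$ strictly above all of $K_k$. We may assume that maximizers $x_k$ of $u_{z_k}$ on $K_k$ converge to $x$, and that minimizers $x'_k$ on $K'_k$ converge to $x'$. Then $u_z(x)=u_z(x')$, so $(x,x')\in\varphi(z)$. The functions $u_{z_k}$ are equicontinuous on compact sets. Hence balls of a fixed radius around $x_k$ and $x_k'$ miss the boundaries of $K_k$ and $K'_k$, and so lie inside these sets. Thus $\succeq^k$ eventually misses a fixed neighborhood of $(x,x')$, contrary to (C2). This proves the claim.

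For $y\notin Z_0$, define
\[
\eta(y)=e(y)+\sup_{y'\notin Z_0}\Big(\eta_0(y')-\frac{\dist(y,y')}{\dist(y,Z_0)}\Big)^+ .
\]
Only points $y'$ within $\dist(y,Z_0)$ of $y$ contribute. So $\eta$ is continuous outside $Z_0$, it exceeds $\eta_0$, and $\eta(z_k)\to0$. Let $H(y,\rho,M)=\Phi(v)$, where $v$ is given by Lemma~\ref{lem:engine} for $(u_y,\eta(y),\alpha(y),\rho,M)$. Where $\rho\leq1/\eta(y)$, property (c) and Lemma~\ref{lem:basic} show that $H$ is continuous and takes values in $\cL$. Moreover:
\begin{itemize}
\item[$(**)$] If $\rho_k\to\rho\in(0,\infty]$ and the $M_k$ are arbitrary, then $H(z_k,\rho_k,M_k)$ satisfies (C1) and (C2) with respect to $\varphi(z)$, at all pairs of points of norm less than $\rho$.
\end{itemize}
Here (C1) follows from (a). For (C2), approximate a pair in $\varphi(z)$ by pairs $x_k\succeq^kx'_k$. By \eqref{eq:near}, $u_{z_k}(x_k)\geq u_{z_k}(x'_k)-4e_k$. By (b), $v_k(x_k^+)-v_k((x'_k)^-)\geq5e_k-4e_k>0$, and these points have the same limits.

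The extension is $y\mapsto H(y,1/\eta(y),1)$ for $y\notin Z_0$. It is continuous at the points of $Z_0$ by $(**)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hilbert}}

I use Toru\'nczyk's theorem \cite{Tor}. Let $Y$ be a separable, completely metrizable absolute retract. Suppose that, for every open cover of $Y$ and all continuous maps $\varphi_j:[0,1]^j\to Y$, $j\geq1$, there are continuous maps $\varphi'_j$ such that each pair $\varphi_j(q),\varphi'_j(q)$ lies in a member of the cover, and the images of the $\varphi'_j$ form a discrete family. Then $Y$ is homeomorphic to $\ell^2$. (A family is discrete if each point has a neighborhood that meets at most one member.)

Let $\cD$ be $\cP$ or $\cL$. It is separable, and it is an absolute retract by Theorem~\ref{thm:extension}.

To see that it is completely metrizable, work in the compact space of closed complete relations. A relation is intransitive if and only if, for some $k$, there are points $x\succeq y\succeq z$ of norm at most $k$ such that $\succeq$ misses the open $1/k$-ball around $(x,z)$. It fails local strictness if and only if, for some $k$, there are points $x\succeq y$ of norm at most $k$ such that $\succeq$ contains the open $1/k$-ball around $(y,x)$. For fixed $k$, both conditions are closed. So $\cD$ is a $G_\delta$ subset of a compact metrizable space.

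It remains to verify the approximation property. Fix a metric $\delta$ on the closed relations, and an open cover of $\cD$. Let $\ep(\succeq)$ be half the supremum of the radii $r\leq1$ for which the $r$-ball around $\succeq$ in $\cD$ lies in a member of the cover. The function $\ep$ is positive and $\frac12$-Lipschitz. By compactness, there is a continuous function $\bar\rho:(0,1]\to[1,\infty)$ such that closed relations that agree on points of norm less than $\bar\rho(r)$ are within $r/2$ of each other. Put $\rho(\succeq)=\bar\rho(\ep(\succeq))$.

Apply the construction in the proof of Theorem~\ref{thm:extension} to $Z=\cD\times[0,1]$ with the maximum metric, $Z_0=\cD\times\{0\}$, and $\varphi(\succeq,0)=\,\succeq$. Here $e\leq2$, so $\alpha$ and $\eta$ are bounded. Each point of $Z_0$ has a neighborhood in which, for $t>0$ and all $M$,
\begin{equation}\label{eq:close}
\rho(\succeq)\leq1/\eta(\succeq,t)\quad\text{and}\quad\delta\big(H((\succeq,t),\rho(\succeq),M),\succeq\big)<\ep(\succeq).
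\end{equation}
The first inequality holds because $\eta\to0$. For the second, take $(\succeq^k,t_k)\to(\succeq,0)$ and arbitrary $M_k$. By $(**)$, every limit point of the corresponding values of $H$ agrees with $\succeq$ on points of norm less than $\rho(\succeq)$, and so is within $\ep(\succeq)/2$ of it.

A partition of unity now gives a continuous $t:\cD\to(0,1]$ such that \eqref{eq:close} holds at $t=t(\succeq)$. Define
\[
H_M(\succeq)=H((\succeq,t(\succeq)),\rho(\succeq),M).
\]
Each $H_M:\cD\to\cL$ is continuous, and $\succeq$ and $H_M(\succeq)$ always lie in a common member of the cover.

If $M_k\to\infty$, then no sequence $H_{M_k}(\succeq^k)$ converges in $\cD$. Indeed, \eqref{eq:close} and the Lipschitz property give $\ep(\succeq^k)\geq\frac23\ep(H_{M_k}(\succeq^k))$. Convergence would keep $\ep(\succeq^k)$ away from zero, and so keep $\rho(\succeq^k)$ bounded. This contradicts Lemma~\ref{lem:engine}(d).

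In particular, $H_M(\cD)$ misses any given compact subset of $\cD$ once $M$ is large. Given the maps $\varphi_j$, choose $M_j\geq j$ inductively so that the image of $\varphi'_j=H_{M_j}\circ\varphi_j$ misses the earlier images. These images are compact and pairwise disjoint, and by the previous paragraph they form a locally finite family. The family is therefore discrete, and Toru\'nczyk's theorem applies.\qed

\end{document}
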